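\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Fr}{F_{\mathrm r}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\ketbra}[1]{\lvert #1\rangle\!\langle #1\rvert}

\title{Elementary Recoverability for Quantum Diffusion:\\
Deriving the Information Budget from Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A depolarizing quantum diffusion erases an amount $\Delta_t$ of Holevo
information at step $t$. Qian, Jin, Wang and Qian showed that one channel,
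determined by the average state and the step, reverses that step with expected
log-fidelity loss at most $\Delta_t$. Their proof invokes the universal
recovery theorem, whose channel is an integral of rotated Petz maps analyzed by
complex interpolation. We prove the same bound from one elementary trace
inequality and two applications of Jensen's inequality to finite sums. The
reason this suffices is that every state commutes with its depolarized image.
The argument covers arbitrary noncommuting ensembles, including singular
states, and shows in addition that the ordinary Petz map meets the budget. We
also derive the accompanying information-clock and two-sided recoverability
theorems with their original constants.
\end{abstract}

\section{Introduction}

Quantum diffusion models corrupt an ensemble of states in stages and train a
reverse process to undo each stage \citep{zhang,kwun}. For depolarizing noise,
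\citet{qian} proposed to measure a stage by the information it destroys about
the ensemble label $X$,
\[
\Delta_t=I(X{:}Q_{t-1})-I(X{:}Q_t).
\]
Their main theorem, which ties forward noise to reverse recoverability, says
that $\Delta_t$ is an attainable error budget. Some channel with no access to
$X$ undoes the stage with expected log-fidelity loss at most $\Delta_t$. This
is the result that sets the scale of their training constraints.

They obtain it by averaging the universal recovery inequality of
\citet{junge} over the label, so the difficulty lies in that inequality. It
holds for all quantum channels, and its proof is correspondingly analytic. How
much of this analysis does a depolarizing step require?

We show that it requires none. Four operators enter the problem: a state
$\rho$, a reference state $\sigma$, and their noisy images $\rho'$ and
$\sigma'$. Although $\rho$ and $\sigma$ need not commute, $\rho$ commutes with
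$\rho'$ and $\sigma$ commutes with $\sigma'$. The recovery fidelity is then
bounded below by a sum of nonnegative numbers indexed by two eigenbases, and
concavity of the scalar logarithm finishes the proof.

The paper contributes the following.
\begin{itemize}
\item \textbf{An elementary proof of the recovery budget.}
Appendix~\ref{app:budget} proves Theorem~2 of \citet{qian} in under a page.
It assumes no recovery theorem, no data-processing inequality and no operator
convexity, and it contains no integral or limit.

\item \textbf{A two-term recovery channel.}
The budget is met by the ordinary Petz map, which either filters its input or
replaces it by the average state. For general noise this map can violate the
underlying inequality.

\item \textbf{Shorter routes to the companion theorems.}
Strict monotonicity of the information clock follows from the budget. In the
converse bound, one of the two continuity estimates used by \citet{qian} turns
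out to be redundant.
\end{itemize}

\section{Related work}

\citet{petz} characterized exact reversibility, and \citet{fawzi} obtained a
fidelity remainder for conditional mutual information. For general channels,
\citet{wilde} used the three-line theorem and \citet{sth} used pinching on
tensor powers. Their recovery maps may depend on the state being recovered.
\citet{junge} removed this dependence by combining a Stinespring dilation,
Stein--Hirschman interpolation of Schatten norms, and a R\'enyi limit.
\citet{sbt} reached the same map through a multivariate Golden--Thompson
inequality. The most direct proof we know is that of \citet{yang}, who applies
the Poisson formula on a strip to a scalar analytic function and differentiates
at the boundary. These three universal proofs all use complex analysis and a
continuous average of rotated Petz maps. The proof below dispenses with both
and, in exchange, treats only depolarization.

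\citet{sbw} conjectured that the ordinary Petz map always suffices.
\citet{bhattacharya} refuted this with a qubit dephasing channel. The closest
precedents for our argument are positive special cases. \citet{li} proved the
classical inequality, and our Jensen step follows the classical pattern. The
entropy-gain bound of \citet{buscemi} covers unital channels with maximally
mixed reference state; that paper also treats recovery from a loss of Holevo
information. \citet[Theorem~3]{bhattacharya} uses a spectral expansion and
scalar convexity for a pure state pinched along itself. Petz maps for standard
qudit noise models are studied by \citet{lautenbacher}. We know of no earlier
proof of the ordinary-Petz inequality for depolarization with an arbitrary
reference state.

Our tools are borrowed. The trace inequality is the easy half of the theorem of
\citet{uhlmann}, and the eigenbasis-overlap weights are those of
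\citet{nussbaum}. The continuity estimate in the converse is due to
\citet{shirokov} and uses the method of \citet{alicki} and \citet{winter}. We
reproduce its short proof for completeness.

\section{The depolarizing information clock and its recovery guarantees}
\label{sec:setting}

We keep the notation of \citet{qian}, and
Theorems~\ref{thm:clock}--\ref{thm:two-sided} below are their Theorems~1--3.
Fix an ensemble $\{p_x,\rho_x\}_{x=1}^m$ in dimension $d\ge2$, with every
$p_x>0$ and with the states not all equal. Logarithms are natural, $S$ is the
von Neumann entropy, and
\[
\Fr(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad
\dtr(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad
D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma).
\]
With $\bar\rho=\sum_xp_x\rho_x$, the Holevo information is
\begin{equation}
\chi(\{p_x,\rho_x\})=S(\bar\rho)-\sum_xp_xS(\rho_x)
=\sum_xp_xD(\rho_x\|\bar\rho).
\label{eq:holevo}
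\end{equation}
For $\lambda\in[0,1]$, put
\[
\cD_\lambda(A)=\lambda A+(1-\lambda)\Tr(A)\frac{\id}{d},
\qquad
\chi(\lambda)=\chi(\{p_x,\cD_\lambda(\rho_x)\}).
\]
A grid is a sequence $1=\lambda_0\ge\dots\ge\lambda_T\ge0$ with $\lambda_T<1$.
It determines
\[
\rho_{x,t}=\cD_{\lambda_t}(\rho_x),\qquad
\bar\rho_t=\sum_xp_x\rho_{x,t},\qquad
\Delta_t=\chi(\lambda_{t-1})-\chi(\lambda_t).
\]

\begin{theorem}[Information clock]
\label{thm:clock}
The function $\chi(\lambda)$ is continuous and strictly increasing on $[0,1]$.
Given $T$ and $\lambda_T$, exactly one grid has
$\Delta_t=(\chi(1)-\chi(\lambda_T))/T$ for all $t$, and it is strictly
decreasing. Among grids with these $T$ and $\lambda_T$, it is the only
minimizer of $\max_t\Delta_t$, and the only minimizer of
$\sum_t\varphi(\Delta_t)$ for each strictly convex $\varphi$.
\end{theorem}

This fixes a forward schedule. The main theorem concerns the reverse direction
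and holds on any grid.

\begin{theorem}[Common-channel budget]
\label{thm:budget}
For each $t$, there is a completely positive trace-preserving (CPTP) map
$\cR_t$, determined by $\bar\rho_{t-1}$ and the forward step alone, with
\begin{equation}
-2\sum_xp_x\log\Fr\bigl(\rho_{x,t-1},\cR_t(\rho_{x,t})\bigr)\le\Delta_t.
\label{eq:budget}
\end{equation}
\end{theorem}

The last theorem compares $\Delta_t$ with the least trace-distance error of a
common channel,
\[
\varepsilon_t^\star=\inf_{\cR\ \mathrm{CPTP}}
\sum_xp_x\dtr\bigl(\rho_{x,t-1},\cR(\rho_{x,t})\bigr).
\]
Let $h_2$ be the binary entropy and $k=\min\{d,m\}$. For $r\in[0,1]$, put
$\hat r=\min\{r,1-1/d\}$ and
\begin{gather*}
g(r)=(1+r)\log(1+r)-r\log r,\qquad
\mathfrak f_d(r)=h_2(\hat r)+\hat r\log(d-1),\\
\Omega_{d,m}(r)=\min\{2\mathfrak f_d(r),\ r\log k+g(r),\ \log k\}.
\end{gather*}

\begin{theorem}[Two-sided recoverability]
\label{thm:two-sided}
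Every step satisfies
\[
\Delta_t\le\Omega_{d,m}(\varepsilon_t^\star),
\qquad
\varepsilon_t^\star\le\sqrt{1-e^{-\Delta_t}}.
\]
In particular, for fixed $d$ and $m$, $\Delta_t\to0$ if and only if
$\varepsilon_t^\star\to0$.
\end{theorem}

\section{From commuting pairs to an explicit recovery channel}

Fix $a\in[0,1)$ and a state $\sigma$. The operator $\sigma'=\cD_a(\sigma)$ is
positive definite and commutes with $\sigma$, so we may define
\begin{equation}
G=\bigl(\sigma(\sigma')^{-1}\bigr)^{1/2},
\qquad
\cP_{\sigma,a}(A)=a\,GAG+(1-a)\,\frac{\Tr[(\sigma')^{-1}A]}{d}\,\sigma.
\label{eq:petz}
\end{equation}
This is the ordinary Petz map
$A\mapsto\sigma^{1/2}\cD_a^\dagger\bigl((\sigma')^{-1/2}A(\sigma')^{-1/2}\bigr)\sigma^{1/2}$,
written out using $\cD_a^\dagger=\cD_a$.

\begin{proposition}[Ordinary Petz recovery under depolarization]
\label{prop:petz}
The map $\cP_{\sigma,a}$ is CPTP. For every state $\rho$ with
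$\supp\rho\subseteq\supp\sigma$, and $\rho'=\cD_a(\rho)$,
\begin{equation}
-2\log\Fr\bigl(\rho,\cP_{\sigma,a}(\rho')\bigr)
\le D(\rho\|\sigma)-D(\rho'\|\sigma').
\label{eq:main}
\end{equation}
\end{proposition}

The two terms of \eqref{eq:petz} mirror the two terms of
$\rho'=a\rho+(1-a)\id/d$. After Jensen's inequality, the first contributes the
expectation of $\log\rho'-\log\sigma'$ in the state $\rho$, and the second
contributes its expectation in $\id/d$. With weights $a$ and $1-a$, these add
up to exactly $D(\rho'\|\sigma')$.

Appendix~\ref{app:budget} proves the proposition and averages it to obtain
Theorem~\ref{thm:budget}. Appendices~\ref{app:clock} and~\ref{app:two-sided}
then prove Theorems~\ref{thm:clock} and~\ref{thm:two-sided}.

\section{Discussion and conclusion}

Along a depolarizing path, the link between information loss and
recoverability reduces to a scalar inequality, even when the ensemble is
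noncommuting. The reduction also simplifies the reference channel.
\citet{qian} construct their teacher channel as an integral of rotated Petz
maps and explicitly refrain from assuming the bound for the ordinary one.
Proposition~\ref{prop:petz} shows that the ordinary map gives the same
statewise guarantee. It can be computed at every step from a single
diagonalization of $\bar\rho$, since all the $\bar\rho_t$ share an eigenbasis.

\paragraph{Reproducibility statement.}
The appendices contain all proofs. No claim depends on a numerical computation.

\appendix

\section{Ordinary Petz recovery and the common-channel budget}
\label{app:budget}

We need one fact about fidelity. For matrices $A,B$ of the same shape,
\begin{equation}
\Fr(AA^\dagger,BB^\dagger)\ge|\Tr A^\dagger B|.
\label{eq:trace}
\end{equation}
Indeed, take polar decompositions $A=\sqrt{AA^\dagger}\,U$ and
$B=\sqrt{BB^\dagger}\,V$. Then
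$\Tr A^\dagger B=\Tr\bigl(\sqrt{AA^\dagger}\sqrt{BB^\dagger}\,VU^\dagger\bigr)$,
and $\|VU^\dagger\|_\infty\le1$.

\subsection{Proof of the Petz recovery proposition}

Both terms of \eqref{eq:petz} are completely positive. Their sum preserves the
trace because
\[
aG^2+\tfrac{1-a}{d}(\sigma')^{-1}
=\bigl(a\sigma+\tfrac{1-a}{d}\id\bigr)(\sigma')^{-1}=\id.
\]
Put $F=\Fr(\rho,\cP_{\sigma,a}(\rho'))$ and
$c=\frac1d\Tr[(\sigma')^{-1}\rho']$. The $d\times2d$ matrices
\[
A=\begin{pmatrix}\sqrt a\,\sqrt\rho&\ \sqrt{1-a}\,\sqrt\rho\end{pmatrix},
\qquad
B=\begin{pmatrix}\sqrt a\,G\sqrt{\rho'}&\ \sqrt{(1-a)c}\,\sqrt\sigma\end{pmatrix}
\]
satisfy $AA^\dagger=\rho$ and $BB^\dagger=\cP_{\sigma,a}(\rho')$. By
\eqref{eq:trace} and cyclicity of the trace,
\begin{equation}
F\ge\Bigl|\,a\Tr\bigl(\sqrt{\rho'}\sqrt\rho\;G\bigr)
+(1-a)\sqrt c\,\Tr\bigl(\sqrt\rho\sqrt\sigma\bigr)\Bigr|.
\label{eq:two-traces}
\end{equation}

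Diagonalize $\rho=\sum_{i=1}^dr_i\ketbra{u_i}$ and
$\sigma=\sum_{j=1}^ds_j\ketbra{v_j}$. Then $\rho'$ is diagonal in $(u_i)$ and
$\sigma'$ is diagonal in $(v_j)$, with positive eigenvalues
$r_i'=ar_i+\frac{1-a}d$ and $s_j'=as_j+\frac{1-a}d$. Set
\[
w_{ij}=|\langle u_i|v_j\rangle|^2,\qquad \ell_{ij}=r_i'/s_j'.
\]
Since $\sum_jw_{ij}=1$, both $(r_iw_{ij})$ and $(w_{ij}/d)$ are probability
distributions on the pairs $(i,j)$. We omit terms of weight zero from all sums.
The support hypothesis gives $s_j>0$ whenever $r_iw_{ij}>0$. Expanding in the
two bases,
\[
D(\rho\|\sigma)=\sum_{i,j}r_iw_{ij}\log\frac{r_i}{s_j},\qquad
D(\rho'\|\sigma')=\sum_{i,j}r_i'w_{ij}\log\ell_{ij},\qquad
c=\sum_{i,j}\frac{w_{ij}}d\,\ell_{ij}.
\]
In each trace of \eqref{eq:two-traces}, an operator diagonal in $(u_i)$
multiplies an operator diagonal in $(v_j)$. That inequality therefore reads
\[
F\ge\sum_{i,j}r_iw_{ij}
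\left[a\sqrt{\frac{s_j}{r_i}\,\ell_{ij}}+(1-a)\sqrt{\frac{s_j}{r_i}\,c}\right].
\]
The right side is an average of positive numbers, and so is $c$. Apply
concavity of the logarithm to the first average and then to the second:
\begin{align*}
2\log F
&\ge-D(\rho\|\sigma)+a\sum_{i,j}r_iw_{ij}\log\ell_{ij}+(1-a)\log c\\
&\ge-D(\rho\|\sigma)+\sum_{i,j}\Bigl(ar_i+\frac{1-a}d\Bigr)w_{ij}\log\ell_{ij}\\
&=-D(\rho\|\sigma)+D(\rho'\|\sigma').
\end{align*}
This is \eqref{eq:main}. \hfill$\square$

\subsection{Proof of the common-channel budget}

If $\lambda_t=\lambda_{t-1}$, take $\cR_t$ to be the identity. Otherwise the
forward step is $\cD_a$ with $a=\lambda_t/\lambda_{t-1}\in[0,1)$, and we take
$\cR_t=\cP_{\bar\rho_{t-1},a}$. Since $p_x\rho_{x,t-1}\le\bar\rho_{t-1}$,
Proposition~\ref{prop:petz} applies to each $\rho=\rho_{x,t-1}$. Average
\eqref{eq:main} with weights $p_x$. By \eqref{eq:holevo}, the right side
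becomes $\Delta_t$. \hfill$\square$

\section{The information clock from the recovery budget}
\label{app:clock}

A step that lost no information would be exactly reversible, but depolarization
strictly shrinks distances. This gives the strict monotonicity in
Theorem~\ref{thm:clock}.

\subsection{Proof of the information-clock theorem}

Continuity of $\chi$ is inherited from $S$. Let $0\le\mu<\lambda\le1$ and
suppose that $\chi(\lambda)\le\chi(\mu)$. Apply \eqref{eq:budget} to the step
from $\lambda$ to $\mu$. Every fidelity in it must equal one, so a single
channel sends $\cD_\mu(\rho_x)$ to $\cD_\lambda(\rho_x)$ for all $x$. Channels
do not increase trace distance, hence
\[
\lambda\,\dtr(\rho_x,\rho_y)\le\mu\,\dtr(\rho_x,\rho_y)\qquad\text{for all }x,y.
\]
This fails when $\rho_x\ne\rho_y$, so $\chi$ is strictly increasing.

Consequently, grids with given $T$ and $\lambda_T$ correspond bijectively to
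nonnegative vectors $(\Delta_t)$ with sum $\chi(1)-\chi(\lambda_T)>0$. The
constant vector has positive entries, so its grid is strictly decreasing. Every
other vector has an entry above the mean and, by strict convexity, a larger
value of $\sum_t\varphi(\Delta_t)$. \hfill$\square$

\section{Two-sided recovery in trace distance}
\label{app:two-sided}

This appendix proves Theorem~\ref{thm:two-sided}. It uses the inequality
$\dtr\le\sqrt{1-\Fr^2}$ of \citet{fuchs} and three textbook entropy facts
\citep[Chapters~11--12]{nielsen}, none of which was needed above.
\begin{enumerate}
\item[(a)] Applying one channel to every state of an ensemble does not increase
its Holevo information.
\item[(b)] The conditional entropy $C(\omega)=S(\omega^{XQ})-S(\omega^Q)$ is
concave in $\omega$.
\item[(c)] For every ensemble,
$0\le S(\sum_iq_i\tau_i)-\sum_iq_iS(\tau_i)\le H(q)$, where $H$ is the Shannon
entropy.
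\end{enumerate}
By (c) and $S\le\log d$, an ensemble of at most $m$ states in dimension $d$ has
Holevo information in $[0,\log k]$.

\subsection{Proof of the achievability bound}

Let $F_x=\Fr(\rho_{x,t-1},\cR_t(\rho_{x,t}))$. The arithmetic--geometric mean
inequality and \eqref{eq:budget} give $\sum_xp_xF_x^2\ge e^{-\Delta_t}$. Hence
\[
\varepsilon_t^\star\le\sum_xp_x\sqrt{1-F_x^2}
\le\Bigl(1-\sum_xp_xF_x^2\Bigr)^{1/2}\le\sqrt{1-e^{-\Delta_t}}.
\]
This is the second inequality of the theorem. \hfill$\square$

\subsection{Proof of the converse bound}

\citet{qian} obtain the term $2\mathfrak f_d$ in $\Omega_{d,m}$ from
Audenaert's entropy-continuity inequality. We first show that this term can be
dropped:
\begin{equation}
\Omega_{d,m}(r)=\min\{r\log k+g(r),\ \log k\}.
\label{eq:omega}
\end{equation}
The function
\[
2h_2(r)-g(r)-r\log2=-r\log(2r)-2(1-r)\log(1-r)-(1+r)\log(1+r)
\]
is concave, vanishes at $0$, and equals $\frac12\log\frac{32}{27}>0$ at
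$\frac12$. For $r\le\frac12$ we therefore have
\[
2\mathfrak f_d(r)\ge g(r)+r\log\bigl(2(d-1)^2\bigr)\ge g(r)+r\log k.
\]
For $r\ge\frac12$, monotonicity of $\mathfrak f_d$ gives
$2\mathfrak f_d(r)\ge2\mathfrak f_d(\frac12)=\log(4(d-1))\ge\log k$. This
proves \eqref{eq:omega}.

Since $\Delta_t\le\log k$, only the first term of \eqref{eq:omega} remains.
We follow \citet{shirokov}. Fix a channel $\cR$ and put
\[
\eta_x=\cR(\rho_{x,t}),\qquad e_x=\dtr(\rho_{x,t-1},\eta_x),\qquad
\varepsilon=\sum_xp_xe_x.
\]
We claim that $\Delta_t\le\varepsilon\log k+g(\varepsilon)$. For an ensemble
$\{q_x,\tau_x\}$, the state $\sum_xq_x\ketbra x\otimes\tau_x$ has conditional
entropy $H(q)-\chi(\{q_x,\tau_x\})$. Let $\omega_\rho$ and $\omega_\eta$ be the
states associated in this way with $\{p_x,\rho_{x,t-1}\}$ and $\{p_x,\eta_x\}$.
By (a),
\[
\Delta_t\le C(\omega_\eta)-C(\omega_\rho),
\]
which settles the case $\varepsilon=0$.

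For $\varepsilon>0$, split $\rho_{x,t-1}-\eta_x=e_x(\alpha_x-\beta_x)$ into
positive and negative parts, where $\alpha_x,\beta_x$ are states (arbitrary if
$e_x=0$). Let $\omega_\alpha,\omega_\beta$ be the associated states with the
common prior $q_x=p_xe_x/\varepsilon$. Then
\[
\omega:=\frac{\omega_\eta+\varepsilon\omega_\alpha}{1+\varepsilon}
=\frac{\omega_\rho+\varepsilon\omega_\beta}{1+\varepsilon}.
\]
Apply (b) to the first decomposition. For the second, apply the upper bound in
(c) on $XQ$ and the lower bound on $Q$. Since
$(1+\varepsilon)h_2\bigl(\frac{\varepsilon}{1+\varepsilon}\bigr)=g(\varepsilon)$,
\[
C(\omega_\eta)+\varepsilon C(\omega_\alpha)
\le(1+\varepsilon)C(\omega)
\le C(\omega_\rho)+\varepsilon C(\omega_\beta)+g(\varepsilon).
\]
The states $\omega_\alpha,\omega_\beta$ share a prior, so
$C(\omega_\beta)-C(\omega_\alpha)\le\log k$, and the claim follows. Letting
$\varepsilon\to\varepsilon_t^\star$ along a minimizing sequence of channels
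gives $\Delta_t\le\Omega_{d,m}(\varepsilon_t^\star)$.

Both $\Omega_{d,m}(r)$ and $\sqrt{1-e^{-r}}$ tend to zero with $r$, which gives
the equivalence in Theorem~\ref{thm:two-sided}. \hfill$\square$

\section{Scope and limitations}

Theorems~\ref{thm:clock}--\ref{thm:two-sided} are proved in the full setting in
which \citet{qian} state them: any nontrivial finite ensemble, any finite
dimension, and any step of the global depolarizing path, including complete
depolarization. The proof uses the form of that channel and does not yield the
universal recovery theorem for general noise. Their recoverability--coverage
separation and their finite-sample and endpoint bounds are separate results,
which we do not reprove.

\end{document}
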